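# Reliable Reconstruction of Phylogenetic Trees with Very Short Edges in Time Subquadratic in the Number of Taxa

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adaptive fast converging algorithm returns, with high probability, a topology that has no false edges and contains every sufficiently long edge of the true tree, however short the other edges are. Gronau, Moran and Snir gave such an algorithm. On n sequences of length k it takes O(n²) time, after O(kn²) time spent on pairwise distances. For this problem, no method that sees the data only through pairwise distances can take less than quadratic time.

We show that access to the sequences removes this barrier, for trees with arbitrary degrees and edge weights. Under the CFN model, our randomized algorithms receive only the sequences and, with high probability, return no false edge for any k. Let D be the depth of the tree, let 0 < ε ≤ 1, and fix η > 0. One algorithm runs in time O(kn^{2−c}), with c = c(η) > 0, and finds all edges longer than ε from O((e^{8D}/ε²)^{1+η} log n) sites. Another finds them from (e^D/ε)^{O(1)}·O(log n) sites in time O(nk + n^{2ω/3+η}), where ω is the exponent of matrix multiplication. For trees too deep for the given sequences, we obtain the forest guarantee of Daskalakis, Mossel and Roch in the same running times. The results extend to the general Markov model with positive determinants.

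## 1 Introduction.

The evolutionary history of n taxa is modelled by an edge-weighted tree T, whose topology is to be inferred from aligned sequences of length k observed at the leaves. Erdős, Steel, Székely and Warnow [12] showed that e^{O(D)} f^{−2} log n sites suffice for a binary tree, where D is its depth and f is its smallest edge weight. One very short edge makes this bound useless.

Gronau, Moran and Snir [14] therefore asked for an *ε-contraction* of T: a topology whose splits are all correct, and which contains every edge of weight greater than ε. They call an algorithm *adaptive fast converging* if it finds one from n^{O(g)}/ε² sites when edge weights are at most g. Their main theorem (Theorem 9.13 of the 2008 draft) achieves this from 24e^{48D+18ε}ε^{−2} ln n sites, in O(n²) time given the distance matrix. Daskalakis, Mossel and Roch [11] gave a polynomial-time algorithm that also tolerates large depth, by returning a forest. To return a single tree it needs accurate distances up to about 4D in the worst case, which takes about e^{16D}ε^{−2} log n sites.

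Both algorithms start from all pairwise distances, and the following example shows why (see also [10]). Take a star with equal edges, and merge the first ε of two of its edges into one internal edge. Exactly one pairwise distance changes, so finding this edge takes Ω(n²) distance queries. Near neighbor search on the sequences does not remove the difficulty, since every pair of taxa is close and the special pair is closer only by a factor 1 − O(ε). At this precision, the general method of Alman, Chan and Williams [2] saves only about ε^{1/3} in the exponent.

Earlier subquadratic algorithms exclude such trees. King, Zhang and Zhou [16] save a factor log n/log log n on most binary trees with edge weights bounded above and below. Brown and Truszkowski [7] use hashing to obtain time O(n^{1+γ(g)} log² n), with γ(g) < 1, from O(log n) sites. They require a binary tree whose weights are multiples of a fixed constant and lie between constants f > 0 and g < (ln 2)/4.

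Our main result has no such assumptions, and in its first two rows the exponent of n depends on neither ε nor D.

**Theorem 1.1.** *Fix η > 0. There are constants c, κ > 0 and, for each row below, a randomized algorithm that receives only the sequences and has the stated running time. Here A = e^{8D}/ε².*

| | running time | sequence length |
|---|---|---|
| 1 | O(nk + n^{2ω/3+η}) | k ≥ κ A^κ ln n |
| 2 | O(k n^{2−c}) | k ≥ κ A · min{A, n}^η ln n |
| 3 | Õ(k^{5/2} n^{2 − c/ln(2+k/ln n)}) | k ≥ κ A ln n |

*Let the sequences evolve under the CFN model on any phylogenetic tree T with n ≥ 4 taxa, depth D and metric d. With probability at least 1 − 2/n:*

*(a) the output has no false edge, whatever k is;*

*(b) for every ε ∈ (0,1] for which k meets the bound, the output is an ε-contraction of T. It comes with an implicit table of estimates d̃ satisfying |d̃(x,y) − d(x,y)| ≤ ε(1 + d(x,y)) for all distinct taxa x, y.*

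The bound ω < 2.372 [3] gives the exponent 1.582 in row 1. The recent bound ω ≤ 9/4 [17, 19] gives 3/2 + η. Thus, whenever D = o(log n) and ε = n^{−o(1)}, an ε-contraction can be found from n^{o(1)} sites in total time O(n^{3/2+η}). This covers almost all binary topologies with weights bounded above, since their depth is O(log log n) [12].

If all weights are at most g, then D = O(g log n), and row 2 needs n^{O(g)+η}ε^{−2} log n sites. It is therefore adaptive fast converging, with η absorbed in the exponent. Row 3 loses nothing in the dependence on ε, at the price of a smaller saving in time.

When the tree is too deep for the data, we return a forest. Properties (a)–(c) below are those of [11].

**Theorem 1.2.** *Fix η > 0. There are randomized algorithms with the running times of rows 1 and 2 that receive the sequences and a number Δ > 0. They return a partition S₁, S₂, … of the taxa and a topology on each part. Under the CFN model on any tree T, with probability at least 1 − 2/n, each topology is a contraction of the induced tree T(Sᵢ), and the following holds.*

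*Let ε ∈ (0,1] and A = e^{8Δ}/ε². If k ≥ κA^κ ln n (row 1) or k ≥ κA^{1+η} ln n (row 2), where κ = κ(η), then:*

*(a) each topology is an ε-contraction of T(Sᵢ);*

*(b) taxa at distance at most Δ − ε lie in the same part;*

*(c) an edge of T shared by the subtrees spanned by two parts has weight less than 2ε, and a shared vertex is farther than (Δ − 3ε)/2 from every taxon.*

These results are asymptotic. The constants are large, fast matrix multiplication is essential, and the space used is superlinear. The total time is o(n²) only when k is not too large. On the restricted trees of [7], that algorithm needs fewer sites than ours when the tree is deep, and it is faster when g is small.

Our algorithm sweeps the tree from a root in very small steps. Suppose a set of taxa is known to lie beyond a point of the tree. After rescaling, all pairs in the set that separate near this point have almost the same correlation. Subtracting this common value turns a gap of 1 + O(ε) into a gap between signal and sampling noise, and correlation search can exploit a gap of that size. A coarse layering of the taxa ensures that each taxon takes part in few steps.

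Several ingredients are known. Reconstruction from distances to branching points is classical (see [13]), and layers are used to approximate graphs by trees in [8]. Our block test is the method of Valiant [21] as refined by Karppa, Kaski and Kohonen [15] (see also [1]). Bitwise decoding is as in [18], and clustering around sampled vertices is as in [6]. Spanners are built from batch neighbor search in [4, 5]. Our contribution is the sweep, and with it the reduction of reliable reconstruction to search with a large gap.

Section 2 fixes notation. Sections 3–5 present and analyze the algorithm in terms of an oracle, which Section 6 implements. Section 7 bounds the running time. Section 8 proves Theorem 1.1, treats other models, and shows that the problem contains the light bulb problem. Section 9 proves Theorem 1.2.

## 2 Definitions and Notations.

**Trees.** A phylogenetic tree T has leaf set S, internal degrees at least three, and positive edge weights w(e). We regard edges as segments, so the path metric d is defined on all points of T. For S′ ⊆ S, T(S′) is the subtree spanned by S′ with vertices of degree two suppressed. A topology is a *contraction* of T if all its splits are splits of T. As in [14], the *depth* is

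D = max over ordered pairs (v,v′) of adjacent vertices of min{d(v,x) : x ∈ S, v′ lies on the path from v to x}.

**Observation 2.1.**

1. *For every point p, each component of T∖{p} has a taxon within D of p.*
2. *Let |S′| ≥ 2, and suppose its pairs at distance at most M connect S′. Then every point and every edge of the subtree spanned by S′ lies on the path of such a pair. Hence every such point is within M/2 of S′, and T(S′) has depth at most M.*
3. *If every point is within M of a taxon, then any taxa x, y are joined by a chain of at most ⌈d(x,y)⌉ pairs, each at distance at most 2M + 1.*

*Proof.* Part 1 follows from the definition. In part 2, the union of the paths is connected and contains S′. For part 3, walk from x to y in steps of length at most 1, and take a nearest taxon at each stop. □

**Branching distances.** The length of the common part of the paths from z to x and from z to y is

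h_z(x,y) = ½(d(z,x) + d(z,y) − d(x,y)).

We use the standard relations

h_z(x,y) ≥ min{h_z(x,v), h_z(v,y)},  (1)

h_z(x,y) + h_x(z,y) = d(z,x),  d(y,x) − d(z,x) = d(z,y) − 2h_z(x,y).  (2)

**Sequences.** Each taxon x carries a vector (x₁,…,x_k) ∈ [−1,1]^k. Put

θ(x,y) = e^{−2d(x,y)},  θ̂(x,y) = (1/k) Σᵢ xᵢyᵢ,  d̂(x,y) = −½ ln θ̂(x,y),

with d̂ = ∞ if θ̂ ≤ 0. The input is *δ-accurate* if |θ̂ − θ| ≤ δ for all pairs of distinct taxa. Until Section 8, we assume only that the input is δ-accurate for a known δ ≥ k^{−1/2}.

**Cost.** Operations on real numbers have unit cost, and Õ hides powers of log(nk).

## 3 Sparse Graph Oracles and Layers.

**Definition 3.1 (Kernel).** A *kernel* on X ⊆ S is a symmetric function K(x,y) = ⟨f_x, f′_y⟩/k′, given by vectors f_x, f′_x ∈ [−1,1]^{k′} with k′ ≤ 2k. A pair (x,y) is a *τ-pair* if |K(x,y)| ≥ τ.

Fix a parameter β ∈ (0,1].

**Definition 3.2 (Sparse Graph Oracle).** The oracle receives a kernel K on X and a threshold τ ≥ δ with τ^β ≤ ½. It returns a graph SG(K,τ) on X such that:

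- (O1) the members of every τ^β-pair are joined by a path of at most three edges;
- (O2) the endpoints of every edge are joined by a chain of at most three τ-pairs of distinct elements.

In Sections 3–5 all oracle answers are assumed correct.

**Parameters.** Put τ = e⁹δ and ρ = τ^β. For an integer R, which serves as a guess for the depth, let u and σ be the smallest integer powers of two with

u ≥ δe^{4R+2},  σ ≥ ρe^{4R+2}.

Call R *admissible* if R ≥ 5/β and σ ≤ 1/16. Put B = ⌈(3/2) ln(1/δ)⌉ and J = 7B. For admissible R,

δ < τ ≤ ρ ≤ e^{−4R−2}/16,  2u ≤ σ ≤ 1/16,  B ≥ 6R.

Moreover, for distinct taxa,

min{d(x,y), d̂(x,y)} ≤ 2R + 1  ⟹  |d̂(x,y) − d(x,y)| ≤ u.  (3)

Indeed, the larger of θ and θ̂ is then at least e^{−4R−2}, so the smaller is at least 1 − u times the larger.

**Procedure Layers** (used only if an admissible R exists):

1. If SG(θ̂, 16ρ) is disconnected, fail.
2. Run breadth-first search in SG(θ̂, τ) from an arbitrary taxon o. Let λ(x) be the layer of x, and let π(x) be its parent.

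**Lemma 3.3.** *If Layers does not fail, the search reaches every taxon, and*

d(x,π(x)) ≤ B for x ≠ o,  d(x,y) ≤ 2B ⟹ |λ(x) − λ(y)| < J.  (4)

*It does not fail if some admissible R satisfies R ≥ (D+5)/β.*

*Proof.* Both calls are legal, since (16ρ)^β ≤ e^{−4Rβ} ≤ e^{−20}. A τ-pair has θ ≥ δ, so (O2) gives the first bound in (4).

Define M by e^{−2M} = 15ρ. If the first graph is connected, then by (O2) the pairs at distance at most M connect S. By Observation 2.1, any x, y are joined by a chain of at most ⌈d(x,y)⌉ pairs at distance at most M + 1. Each of these has θ̂ ≥ 15e^{−2}ρ − δ ≥ ρ. By (O1), x and y are within 3⌈d(x,y)⌉ edges in the second graph. This gives connectivity and the second bound.

Finally, the pairs at distance at most 2D + 1 connect S. If R ≥ (D+5)/β is admissible, they have θ̂ ≥ e^{−4D−2} − δ ≥ e^{−4D−20} ≥ (16ρ)^β. So the first graph is connected. □

## 4 The Sweep Algorithm.

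Fix an admissible R and layers satisfying (4). The sweep handles sets of taxa that lie beyond a common point. It locates that point by its distance t from a nearly closest outside taxon z.

**Definition 4.1 (Task).** A *task* is a triple (C,z,t), with ∅ ≠ C ⊆ S∖{o}, z ∈ S∖C and t real, such that for all x, x′ ∈ C and y ∈ S∖C:

- (I1) h_z(x,x′) ≥ t − 4σ;
- (I2) h_z(x,y) ≤ t + 4σ;
- (I3) d(z,x) ≤ d(y,x) + 4.

Its *windows* are W = {x ∈ C : λ(x) ≤ λ(z) + J} and W⁺ = {x ∈ C : λ(x) ≤ λ(z) + 2J}.

The triple (S∖{o}, o, 0) is a task. Taking y = z in (I2) shows that every task has t ≥ −4σ.

**Lemma 4.2.** *Let (C,z,t) be a task with t ≤ R.*

1. *If λ(x) ≥ λ(z) + J, then d(z,x) > 2B and h_z(x,π(x)) ≥ t + 2. In this case x ∈ C if and only if π(x) ∈ C.*
2. *W is nonempty, and d(z,x) ≤ (3J+2)B for every x ∈ W⁺.*

*Proof.* By the triangle inequality and (4), h_z(x,π(x)) ≥ d(z,x) − B for every x ≠ o. Part 1 follows from this, (4), (I2) and B ≥ t + 2.

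For part 2, start at x ∈ C and follow parents to the first y ∈ C with π(y) ∉ C. By (I2), d(z,y) ≤ B + t + 4σ ≤ 2B. Hence |λ(y) − λ(z)| < J, and y ∈ W. If x ∈ W⁺, we made at most 3J steps, each of length at most B. □

Thus C consists of W and the π-descendants of the members of W in layer λ(z) + J. The algorithm stores only W, z and t.

**Procedure Refine(C,z,t)**, for t ≤ R:

1. *Rescale.* List W⁺. Let Y = {x ∈ W : d̂(z,x) ≤ t + R} be the set of *near* taxa. On W⁺ define

   r_x = min{d̂(z,x), t+R},  a_x = e^{2(r_x−t−R)},  K(x,y) = a_x a_y θ̂(x,y).

2. *Choose representatives.* Compute SG(K, e^{9−4R}) on W⁺. If some component meets W but not Y, fail. Otherwise put rep(x) = x for x ∈ Y, and for x ∈ W∖Y let rep(x) be a near taxon in the component of x. For x ∈ C∖W define, implicitly, rep(x) = rep(π(x)). For Q ⊆ Y write Q̄ = {x ∈ C : rep(x) ∈ Q}.

3. *Sweep.* The *levels* are ℓ = t − 4σ, t − 4σ + u, …, t + 1. Start with the partition P_{t−4σ} = {Y}. Put

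   b_ℓ = e^{4(ℓ−t−R)},  K_ℓ = (K − b_ℓ)/2.

   Obtain P_{ℓ+u} by computing SG(K_ℓ, τ) separately on each part of P_ℓ, and splitting that part into the components.

4. *Mark.* For t + 4σ ≤ ℓ ≤ t + 1 − σ, mark every part of P_ℓ that is also a part of P_{ℓ+σ}.

5. *Create children.* For each Q ∈ P_{t+1} with |Q̄| ≥ 2, let y* minimize d̂(z,·) on Y∖Q. Put z′ = y* if y* exists and d̂(z,y*) ≤ 2t − 1, and put z′ = z otherwise. Pick x₀ ∈ Q and set

   t′ = t + 1 + d̂(z′,x₀) − d̂(z,x₀).

   If t′ > R, fail. Otherwise create the child (Q̄, z′, t′).

All oracle calls are legal. K is a kernel because a_x ≤ 1. To represent K_ℓ, append k coordinates equal to 1 on one side and k coordinates equal to −b_ℓ ∈ [−1,0] on the other. Also e^{9−4R} > δ and e^{β(9−4R)} ≤ e^{−11}.

The parts, over all levels and tasks, form a rooted tree called the *hierarchy*. A part of P_{ℓ+u} hangs from the part of P_ℓ containing it. From a part Q ∈ P_{t+1} hangs the first part of its child task or, if Q̄ = {x}, the leaf x. Finally, o hangs from the root. The leaves other than o below a part Q are exactly Q̄.

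**Procedure Reconstruct:**

1. If there is no admissible R, or Layers fails, return the star.
2. For each admissible R in increasing order, apply Refine to (S∖{o}, o, 0) and recursively to all children. Abandon this R at the first failure.
3. At the first R without a failure, contract every unmarked non-root part of the hierarchy into its parent. Suppress vertices of degree two and return the result.
4. If every R fails, return the star.

## 5 Reliability of the Sweep.

We first consider one call of Refine on a task with t ≤ R, and write h = h_z. By (3) and Lemma 4.2(1),

|r_x − min{d(z,x), t+R}| ≤ u on W⁺,  d(z,x) ≥ t + R − u on C∖Y.  (5)

Near taxa have d(z,x) ≤ t + R + u. By (I1), any two of them are within 2R + 2u + 8σ ≤ 2R + 1. So (3) applies to all pairs in Y ∪ {z}. Whenever θ̂(x,y) > 0,

K(x,y) = exp( 2(r_x + r_y − d̂(x,y)) − 4(t+R) ).  (6)

**Lemma 5.1.** *If step 2 does not fail, then h(x, rep(x)) ≥ t + 2 for every x ∈ C∖Y.*

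*Proof.* Suppose x ≠ y and |K(x,y)| ≥ e^{9−4R}. Then |θ̂(x,y)| ≥ e^{9−4R} > δ. So θ̂(x,y) is positive and (3) applies to this pair. By (5) and (6), 9 − 4R ≤ 4h(x,y) + 6u − 4(t+R), which gives h(x,y) ≥ t + 2. The claim follows on W from (O2) and (1). It extends to C by Lemma 4.2(1) and (1). □

The next lemma is where subtracting b_ℓ creates the gap that the oracle needs.

**Lemma 5.2.** *If step 2 does not fail, then for every level ℓ and every Q ∈ P_ℓ:*

- *(S1) h(x,y) ≥ ℓ for distinct x, y ∈ Q̄;*
- *(S2) h(x,y) < ℓ + σ for x ∈ Q̄ and y ∈ C∖Q̄.*

*Proof.* We first prove both claims for x, y ∈ Y, by induction on ℓ. At the first level, (S1) is (I1) and (S2) is vacuous. For distinct near taxa, (3) and (6) give

K_ℓ(x,y) = ½ b_ℓ (e^{4(h(x,y)−ℓ)+ξ} − 1), where |ξ| ≤ 6u.

Also e^{−4R−1} ≤ b_ℓ ≤ e^{4−4R}.

If ℓ ≤ h(x,y) < ℓ + u, the exponent has absolute value at most 10u. Since u ≤ 1/32,

|K_ℓ(x,y)| ≤ 6ub_ℓ ≤ 12e⁶δ < τ.

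So every τ-pair of distinct taxa within a part of P_ℓ has h ≥ ℓ + u. By (O2) and (1), (S1) holds at level ℓ + u.

If h(x,y) ≥ ℓ + u + σ, then x and y lie in one part of P_ℓ, by induction. The exponent is at least 4σ − 6u ≥ σ, so K_ℓ(x,y) ≥ σe^{−4R−1}/2 ≥ ρ. By (O1), x and y stay together. This is (S2) at level ℓ + u.

Since ℓ + σ ≤ t + 2, Lemma 5.1 and (1) transfer both claims from the representatives to all of C. □

**Lemma 5.3.** *Every triple (C′,z′,t′) computed in step 5, with C′ = Q̄, is a task, whether or not t′ ≤ R. For all x ∈ C′,*

|(d(z′,x) − t′) − (d(z,x) − t − 1)| ≤ 3σ.  (7)

*Proof.* Since |C′| ≥ 2, Lemma 5.2 and (I2) give

h(x,x′) ≥ t + 1 and h(x,y) < t + 1 + σ for all x, x′ ∈ C′ and y ∉ C′.  (8)

By (1), min{h(x,z′), t+1} is the same for all x ∈ C′. So h(x,z′) varies by at most σ on C′. By (2), d(z′,x) − d(z,x) varies by at most 2σ. At x₀ it is within 2u ≤ σ of t′ − t − 1. This proves (7).

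Property (I1) for the child follows from (7) and (8). For (I2), let x ∈ C′ and y ∉ C′. By (1), (2) and (8),

h_x(z′,y) ≥ min{h_x(z,z′), h_x(z,y)} > d(z,x) − t − 1 − σ.

Hence h_{z′}(x,y) = d(z′,x) − h_x(z′,y) < t′ + 4σ, by (7).

For (I3), let x ∈ C′. For y ∈ C∖C′ we have t − 1/4 ≤ h(x,y) ≤ t + 17/16. So (2) gives

d(z,y) − 2t − 17/8 ≤ d(y,x) − d(z,x) ≤ d(z,y) − 2t + 1/2.  (9)

Suppose first that z′ = z. Then (I3) is inherited for y ∉ C. Every y ∈ C∖C′ has d(z,y) ≥ 2t − 1 − u: this follows from the rule in step 5 if y is near, and from (5) and t ≤ R otherwise. So (9) gives (I3).

Suppose now that z′ = y*. Then d(z,y*) ≤ 2t − 1 + u, and (9) gives d(z′,x) ≤ d(z,x). So (I3) is again inherited for y ∉ C. Every y ∈ C∖C′ has d(z,y) ≥ d(z,y*) − 2u, by the choice of y* or by (5). Applying (9) to y and to y* gives d(y,x) ≥ d(y*,x) − 2u − 21/8 ≥ d(y*,x) − 4. □

Call d(z,x) − t the *potential* of x in a task containing it. It is at least −4σ by (I1), and by (7) it drops by at least 1 − 3σ ≥ 13/16 in each generation. In particular the recursion terminates.

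The next two lemmas do not assume that R is a correct guess.

**Lemma 5.4.** *If the run with R does not fail, its output is a 10σ-contraction of T.*

*Proof.* Let Q be marked at level ℓ, with |Q̄| ≥ 2. By (S1) at level ℓ + σ, pairs in Q̄ have h ≥ ℓ + σ. By (S2) at level ℓ and (I2), pairs with exactly one member in Q̄ have h < ℓ + σ. So Q̄ is precisely the set of taxa whose paths from z pass through a certain point at distance ℓ + σ from z. It is therefore one side of a split of T, and the output has no false edge.

Now let e be an internal edge with w(e) > 10σ. Let F be the side of e not containing o, and let v be the endpoint of e on that side. Consider a task with F ⊆ C and a := d(z,v) ≥ t + 6σ. The initial task is of this kind. We have h ≥ a within F, and h ≤ a − w(e) between F and its complement.

Suppose a − w(e) < t + 1 − σ. Let ℓ be the largest level not exceeding min{a − 2σ, t + 1 − σ}. Then ℓ ≥ t + 4σ and ℓ > a − w(e). At each of the levels ℓ and ℓ + σ, (S2) puts F inside one set Q̄, and (S1) excludes all other taxa from that set. So a part with Q̄ = F is marked.

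Otherwise a > t + 1 + 9σ, and by (S2) F lies in one child. For x ∈ F, the paths from both z and z′ to x pass through v. So (7) gives d(z′,v) ≥ t′ + 6σ, and the child is again of the same kind. As the recursion terminates, F is eventually marked. □

**Distance estimates.** Give the initial task generation 0. A part at level ℓ of a task (C,z,t) of generation j gets the *height* j + max{ℓ − t, 0}. Heights do not decrease down the hierarchy. Let h̃(x,y) be the height of the lowest common ancestor of x and y.

Put h̃(o) = 0. For x ≠ o put h̃(x) = j + d̂(z,x) − t, evaluated in the last task containing x. In that task x is near. Define

d̃(x,y) = h̃(x) + h̃(y) − 2h̃(x,y).

**Lemma 5.5.** *If the run with R does not fail, then |d̃(x,y) − d(x,y)| ≤ 24σ(1 + d(x,y)) for all distinct x, y.*

*Proof.* Assume x, y ≠ o. Let their lowest common ancestor be at level ℓ of a task (C,z,t) of generation j. Then ℓ < t + 1, and Lemma 5.2 gives ℓ ≤ h(x,y) < ℓ + u + σ. So h̃(x,y) − j is within 4σ of h(x,y) − t.

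Let j_x be the number of later tasks containing x. By (7), h̃(x) − j is within 3σj_x + u of d(z,x) − t, and likewise for y. The potentials of x and y sum to d(x,y) + 2(h(x,y) − t). Hence

j_x + j_y ≤ (16/13)(d(x,y) + 2 + 10σ) ≤ 2d(x,y) + 4.

The total error is at most 8σ + 2u + 3σ(2d(x,y) + 4) ≤ 24σ(1 + d(x,y)). If y = o, use the initial task. Then only h̃(x) has an error, and the same bound applies. □

**Lemma 5.6.** *If R is admissible and R ≥ (D+5)/β, the run with R does not fail.*

*Proof.* For step 5, we show that every task has t ≤ D + 5. We may assume t > 4σ. By (I1), all paths from z to C pass through a point p at distance t − 4σ from z. The component of T∖{p} containing z has a taxon y within D of p, and y ∉ C. Then (I3) gives t − 4σ ≤ D + 4.

For step 2, let y ∈ W∖Y, and root T at z. By (5), d(z,y) > t + 1 > 0. Walk from p₀ = y toward z in steps of length at most 1, ending at the point p_j with d(z,p_j) = t + 1. Let yᵢ be a taxon below pᵢ and within D of it, with y₀ = y.

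Every taxon x below pᵢ has h(y,x) ≥ t + 1, so it lies in C by (I2). Thus yᵢ ∈ C, and o is not below pᵢ. Hence pᵢ lies on the path from y to o, and so it is within B of one of y, π(y), π²(y), …. As B + D ≤ 2B, (4) gives λ(yᵢ) < λ(y) + J. Therefore yᵢ ∈ W⁺. Also d(z,y_j) ≤ t + 1 + D < t + R − u, so y_j ∈ Y by (5).

Suppose yᵢ ∉ Y and y_{i+1} ≠ yᵢ. Put a = d(p_{i+1}, y_{i+1}) ≤ D. Then d(z,y_{i+1}) ≥ d(z,yᵢ) − D − 1 + a. By (5) and (3),

r_{yᵢ} ≥ t + R − 2u,  r_{y_{i+1}} ≥ t + R − 2u − D − 1 + a,  d̂(yᵢ,y_{i+1}) ≤ D + 1 + a + u.

So (6) gives

K(yᵢ,y_{i+1}) ≥ e^{−4D−4−10u} ≥ e^{β(9−4R)}.

By (O1), y lies in the same component as the first near taxon among y₁, …, y_j. □

**Theorem 5.7.** *On a δ-accurate input, with correct oracle answers, Reconstruct returns a contraction of T. If ε ∈ (0,1] satisfies*

e^{39+4D} δ^{β²} ≤ ε,  (10)

*then it returns an ε-contraction, and |d̃ − d| ≤ ε(1 + d) on all pairs of distinct taxa.*

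*Proof.* The first claim follows from Lemma 5.4, since the star is also a contraction. For R* = ⌈(D+5)/β⌉ we have

24σ ≤ 48ρe^{4R*+2} ≤ e^{19} δ^β e^{(4D+20)/β} ≤ (e^{39+4D} δ^{β²})^{1/β} ≤ ε.

So R* is admissible. By Lemmas 3.3 and 5.6, the algorithm succeeds with some R ≤ R*, whose σ is no larger. Apply Lemmas 5.4 and 5.5. □

## 6 Implementing the Oracle by Matrix Multiplication.

We use two facts about matrix products. For fixed ω′ > ω, two m×m matrices can be multiplied in O(m^{ω′}) operations. By Coppersmith [9] (see also [22]), an m×m^{0.1} matrix and an m^{0.1}×m matrix can be multiplied in m²(log m)^{O(1)} operations.

**Proposition 6.1.** *Let β < 1. An oracle call on N elements can be answered in time Õ(k²N^μ), with failure probability at most any prescribed inverse power of nk, for either of the following values:*

*(i) μ = 2ω′/(3 − √β), for fixed β and fixed ω′ > ω;*

*(ii) μ = 2 − (1−β)/25, with constants uniform over β ∈ [½,1).*

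Let L be an integer that is a sufficiently large constant multiple of log(nk). Each random step below fails with probability e^{−Ω(L)}, and we take union bounds over polynomially many steps.

Put γ = √β. Let τ₀ be the given threshold, τ₁ = τ₀^γ, and τ₂ = τ₁^γ = τ₀^β. Put b = (1−γ)/(3−γ) in case (i) and b = (1−γ)/25 in case (ii). In both cases b ≤ 1/3 and 2 − 2b ≤ μ.

If N^b < 64, evaluate all pairs and return the graph of τ₀-pairs. This takes O(kN²) = O(kN^{2−2b}) time. Otherwise put

s = ⌊N^b/64⌋,  m = ⌈N/s⌉,  H = N^{b/(1−γ)}.

Then Ns ≤ m² = O(N^μ). In the next two lemmas, (τ′,ρ′) is either (τ₀,τ₁) or (τ₁,τ₂).

**Lemma 6.2 (Block test, after [15, 21]).** *Let (Uᵢ) and (V_j) be two families, each consisting of Õ(m) disjoint blocks of size at most s. In time Õ(k²N^μ) we can flag pairs (i,j) so that (i,j) is flagged if Uᵢ×V_j contains a ρ′-pair, and is not flagged if it contains no τ′-pair.*

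*Proof.* Let r = ⌈ln H/(2 ln(1/τ′))⌉ = O(log N) and a = (ρ′)^r. Then

(ρ′/τ′)^{2r} ≥ H^{1−γ} ≥ 64s,  a^{−2} ≤ (ρ′)^{−2}H^γ ≤ kH^γ.

Draw q = ⌈128Ls/a²⌉ = Õ(kH) independent uniform r-tuples of coordinates. Let φ_x ∈ [−1,1]^q list the products of the entries of f_x over these tuples, and define φ′_x from f′_x in the same way. Put G(x,y) = ⟨φ_x,φ′_y⟩/q. By Hoeffding's inequality, |G − K^r| ≤ a/(8√s) on all pairs. So ρ′-pairs have G² ≥ a²/2, and pairs that are not τ′-pairs have G² ≤ a²/(16s).

Choose two independent families of uniform signs ξ_x and ξ′_y, and let

Z_{ij} = Σ_{x∈Uᵢ, y∈V_j} ξ_x ξ′_y G(x,y)².

If Uᵢ×V_j has no τ′-pair, then E Z_{ij}² ≤ a⁴/256. So |Z_{ij}| ≥ a²/2 with probability at most 1/64.

If it has a ρ′-pair (x,y), fix all signs except ξ_x and ξ′_y. The average of ξ_xξ′_y Z_{ij} over the four remaining choices is G(x,y)². So |Z_{ij}| ≥ a²/2 with probability at least 1/4.

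Repeat with L independent choices of signs, and flag (i,j) if |Z_{ij}| ≥ a²/2 at least L/8 times.

For the cost, observe that

q²Z_{ij} = ⟨ Σ_{x∈Uᵢ} ξ_x φ_x⊗φ_x , Σ_{y∈V_j} ξ′_y φ′_y⊗φ′_y ⟩.

The vectors φ, φ′ cost Õ(kNH). Each block sum is a q×s by s×q matrix product, which splits into Õ(k²) products of shape H×s by s×H. All the inner products together take Õ(k²) products of shape m×H² by H²×m.

In case (i), N = H^{3−γ}, m = O(H²) and s ≤ H. The total is Õ(k²(H⁴ + H^{2+ω′} + H^{2ω′})) = Õ(k²N^μ).

In case (ii), H² = N^{0.08} ≤ m^{0.1}. Computing the block sums naively and using Coppersmith's algorithm for the inner products, the total is Õ(k²(NH² + m²)) = Õ(k²N^μ). □

**Lemma 6.3 (Listing).** *Suppose the bipartite graph of τ′-pairs in U×V has maximum degree at most m and at most Lm² edges. Then the ρ′-pairs in U×V can be listed in time Õ(k²N^μ).*

*Proof.* Partition U and V, independently and at random, into m′ = 8Lm blocks of nearly equal size (possibly empty). Blocks have size at most s, and two given elements share a block with probability at most 1/m′. So a given ρ′-pair shares its pair of blocks with another τ′-pair with probability at most 2m/m′ + Lm²/m′² < ½.

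Number the elements in binary. For each bit position, run the block test with the left blocks restricted to the elements having a 1 in that position. Do the same on the right. If the only τ′-pair in a pair of blocks is a ρ′-pair, the flags spell out its two members.

Check the candidate from each pair of blocks directly, at a total cost of Õ(km²). Repeat the whole procedure L times. □

*Proof of Proposition 6.1.* Initially all elements are *free*. An element stops being free when it is *attached* to an element, its *hub*, with which it forms a τ₀-pair. We call y a τ′-neighbor of x if (x,y) is a τ′-pair, allowing y = x. Samples are uniform from X, with replacement.

1. For each y ∈ X in turn, sample Ls elements. If at least L/2 of them are free τ₀-neighbors of y, scan X and attach all free τ₀-neighbors of y to y. By Chernoff bounds, a scan occurs if y has at least N/s such neighbors, and does not occur if it has fewer than N/(4s). So there are at most 4s scans, and afterwards every element has at most m free τ₀-neighbors.

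2. Sample Ls elements. By direct evaluation, attach every free element that has a τ₀-neighbor in the sample to such a neighbor. Afterwards every free element has at most m τ₀-neighbors in X.

3. Sample Lm elements. By steps 1 and 2, Lemma 6.3 lists the τ₁-pairs between the free elements and the sample. Attach every free element that has a τ₁-neighbor in the sample to such a neighbor. Afterwards every free element has at most s τ₁-neighbors in X.

4. List all τ₂-pairs between the free elements and X. Lemma 6.3 applies, since the degrees are at most m and there are at most Ns ≤ m² τ₁-pairs.

5. Divide the elements attached to each hub into as few blocks of size at most s as possible. There are O(Lm) hubs, and hence O(Lm) blocks. Run the block test with (τ₁,τ₂), using these blocks on both sides.

Return the graph whose edges are the pairs listed in step 4, the pairs (x, hub of x), and the pairs of hubs of flagged pairs of blocks. Discard loops.

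A τ₂-pair with a free member is an edge. Any other τ₂-pair is joined through its two hubs. This proves (O1). Edges of the first two kinds are τ₀-pairs. For an edge of the third kind, the two blocks contain a τ₁-pair, which joins the hubs by a chain of at most three τ₀-pairs. This proves (O2).

Steps 1 and 2 cost Õ(kNs), and the lemmas bound the rest. □

## 7 Complexity Analysis.

**Theorem 7.1.** *On a δ-accurate input, with correct oracle answers, Reconstruct makes Õ(n√k) oracle calls. With the oracle of Proposition 6.1 it takes Õ(k^{5/2}n^μ) time. For β = 1 it can be run in Õ(√k n²) time, given the matrix θ̂.*

*Proof.* There are O(B) = O(log k) admissible values of R. Fix one. The tasks containing a taxon x form a chain, along which its potential drops by at least 13/16 per generation. By Lemma 4.2(2), x belongs to W⁺ only while its potential lies in [−1, (3J+2)B + 1]. So x belongs to O(B²) windows W⁺, and the windows have total size Õ(n).

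A task makes one oracle call on W⁺. At each of its O(1/u) = O(√k) levels, it makes calls on disjoint subsets of Y. So the sizes N of all calls sum to Õ(n√k), and

Σ N^μ ≤ n^{μ−1} Σ N = Õ(√k n^μ).

The remaining work fits within this bound. The window W⁺ and the windows of the children are obtained from W by discarding taxa or following π downward, at a cost linear in the sizes of the windows involved. Near taxa are not in layer λ(z) + J, so |Q̄| ≥ 2 exactly when |Q̄ ∩ W| ≥ 2. All taxa y* are found in two scans of Y: one for the overall minimizer, and one for the minimizer outside its part. Marking is linear in the size Õ(n√k) of the hierarchy.

For β = 1, the graph of all τ-pairs is a valid oracle answer. Each kernel value is obtained from θ̂ in constant time, so a call costs O(N²). □

## 8 Reconstruction from Biological Sequences.

### 8.1 Models of Evolution

In the CFN model, sites evolve independently with states ±1. The root state is uniform, and an edge e flips the state with probability (1 − e^{−2w(e)})/2. We use only the following consequence:

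(M) *Sites are independent, entries lie in [−1,1], and E[xᵢyᵢ] = e^{−2d(x,y)} for distinct taxa x, y.*

By Hoeffding's inequality and a union bound, (M) implies that the input is δ-accurate with probability at least 1 − 1/n, where

δ = √(6 ln n / k).

The general Markov model on a fixed number q of states reduces to (M). Let F_{vv′} be the joint distribution matrix of the states at vertices v and v′. Let p_v > 0 be the product of the state probabilities at v. The quantity det F_{vv′}/√(p_v p_{v′}) is multiplicative along paths [20]. Assume that it lies in (0,1) on each edge e, and write it as e^{−2w(e)}. Then add −¼ ln(q! p_x) ≥ 0 to the weight of the pendant edge of each taxon x.

Divide the sites into groups of q. In each group, replace the states of x by χ_x ∈ {0,±1}, the determinant of the matrix whose rows are the indicator vectors of these states. Expanding both determinants gives

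E[χ_xχ_y] = q! det F_{xy} = e^{−2d(x,y)}.

So Theorems 1.1 and 1.2 hold in this model, with these weights and with ⌊k/q⌋ in place of k.

### 8.2 Sequence Length Requirements

*Proof of Theorem 1.1.* By Proposition 6.1 and Theorem 7.1, on a δ-accurate input all oracle calls succeed with probability at least 1 − 1/n. If the algorithm exceeds its time bound, we stop it and return the star. So Theorem 5.7 applies with probability at least 1 − 2/n. This gives (a). It also gives (b) under condition (10), which reads

k ≥ 6 (e^{78}A)^{1/β²} ln n.  (11)

It remains to choose β. We may assume η ≤ 0.1.

*Row 1.* Choose β and ω′ so that case (i) gives μ ≤ 2ω/3 + η/2 < 1.7. Put ζ = η/6, and use only the first k₀ = min{k, ⌈max(n,k)^ζ⌉} sites. The time is O(max(n,k)^{η/2} n^μ). This is O(n^{2ω/3+η}) if k ≤ n, and O(nk) otherwise.

For k ≥ ln n we have k₀/ln n ≥ (ζ/2)(k/ln n)^{ζ/2}. So for a large enough constant κ, the bound k ≥ κA^κ ln n implies (11) for k₀.

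*Row 2.* Let β = (1+η)^{−1/2} and c₁ = (1−β)/25. If k < n^{c₁/4}, use this β and case (ii). The time is O(kn^{2−c₁/2}). In this range the hypothesis on k forces A < n, so it implies (11).

If k ≥ n^{c₁/4}, use β = 1 instead, for which (11) asks only for k ≥ 6e^{78}A ln n. Compute θ̂ by Strassen's algorithm on square blocks, in time O(kn² min{n,k}^{−0.19}). The rest takes Õ(√k n²) time. Both terms are O(kn^{2−c}) for some c = c(η) > 0.

*Row 3.* If δ > e^{−2}, return the star; the hypothesis on k then fails. Otherwise use case (ii) with β = 1 − 1/ln(1/δ). Then δ^{β²} ≤ e²δ, so k ≥ 6e^{82}A ln n implies (10). The time bound follows from μ = 2 − 1/(25 ln(1/δ)). □

### 8.3 Relation to the Light Bulb Problem

In the light bulb problem we receive n uniform vectors in {±1}^k. They are independent, except for one hidden pair whose coordinates have correlation ϱ ∈ (0,1]. The goal is to find this pair. For constant ϱ, the algorithms of [1, 15] have exponent 2ω/3, as does row 1. Any smaller exponent in row 1 would carry over to that problem, by the following reduction.

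**Proposition 8.1.** *For n ≥ 5, the light bulb problem reduces in randomized O(nk) time to finding a (ϱ/8)-contraction of a CFN tree of depth at most ln 2, from k sites.*

*Proof.* At each site draw a uniform sign χ, and independently replace each of the n entries by χ with probability ½. Every vector outside the hidden pair is now a CFN leaf attached to a center with state χ, by an edge of correlation ½.

For the hidden pair x, y, the law of (χ,xᵢ,yᵢ) is invariant under a global change of sign. It is therefore determined by its pairwise correlations, which are ½, ½ and (1+ϱ)/4. These are the correlations of a cherry joined to the center by an edge of weight ¼ ln(1+ϱ) > ϱ/8. The tree has diameter ln 2, and its only internal edge identifies the pair. □

## 9 Eliminating Dependence on the Depth.

We now prove Theorem 1.2. The oracle alone separates the taxa only up to a factor of about 1/β in distance, which is too coarse for property (c). We use the estimates d̃ to sharpen the partition.

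**Lemma 9.1.** *The components of the graph {(x,y) : d̃(x,y) ≤ Δ} can be computed in time nearly linear in the size of the hierarchy.*

*Proof.* Order the taxa by increasing h̃(x). The function h̃(·,·) satisfies (1). So if distinct y, y′ both precede x, then

d̃(y,y′) ≤ max{d̃(x,y), d̃(x,y′)}.

The earlier neighbors of x in the graph therefore form a clique. By induction along the order, it suffices to join each x to an earlier taxon minimizing d̃(x,·), when this minimum is at most Δ.

For a node v of the hierarchy, let y_v be the earliest taxon below it. Among the ancestors v of x with y_v ≠ x, choose one minimizing h̃(y_v) − 2·height(v). Then y_v is the required taxon. These ancestors form an initial segment of the path from the root to x. So one upward pass, and one downward pass computing prefix minima, handle all x. □

**Procedure Reconstruct_Forest(Δ):**

1. Let τ₀ = e^{−(2Δ+1)/β}. If δ > τ₀/2, return singletons. Otherwise divide S into the components of SG(θ̂, τ₀).
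2. Run Reconstruct on each component with at least two taxa. If it produces a hierarchy, split the component as in Lemma 9.1.
3. Run Reconstruct on each resulting set Sᵢ with at least two taxa, and return the sets with their topologies.

All runs use the values of δ and L of the whole input.

*Proof of Theorem 1.2.* Condition on δ-accuracy and on correct oracle answers, as before. By Theorem 5.7, each returned topology is a contraction of T(Sᵢ). Put Δ′ = (Δ+1)/β and ε′ = ε/(Δ+2), and assume

e^{39+4Δ′} δ^{β²} ≤ ε′.  (12)

Then δ ≤ τ₀/2. Pairs at distance at most Δ are τ₀^β-pairs, so step 1 keeps them together. Every τ₀-pair is at distance at most Δ′. By Observation 2.1(2), each component therefore induces a tree of depth at most Δ′.

Theorem 5.7 now gives |d̃ − d| ≤ ε′(1 + d) within each component. Hence d ≤ Δ − ε implies d̃ ≤ Δ, and d̃ ≤ Δ implies d ≤ Δ + ε. The first implication proves (b). The second shows that each Sᵢ is connected by pairs at distance at most Δ + ε ≤ Δ′. So T(Sᵢ) has depth at most Δ′, and Theorem 5.7 proves (a).

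Property (c) follows as in [11]. Suppose an edge e is spanned by two parts. By Observation 2.1(2), it separates a pair x, y of the first part and a pair x′, y′ of the second, each at distance at most Δ + ε. Name them so that x and x′ are on the same side of e. By (b),

2(Δ − ε) < d(x,x′) + d(y,y′) ≤ 2(Δ + ε) − 2w(e),

so w(e) < 2ε. A shared vertex v is within (Δ+ε)/2 of both parts, and any taxon x lies outside at least one of them. So (b) gives d(v,x) > Δ − ε − (Δ+ε)/2 = (Δ − 3ε)/2.

Finally, for fixed β and any fixed exponent a > β^{−3}, condition (12) follows from k ≥ κA^a ln n with κ large enough. The runs within each step are on disjoint sets, so the time bounds of Theorem 7.1 still hold. The choices made for rows 1 and 2 in Section 8.2 complete the proof, with β = (1+η)^{−1/4} replacing (1+η)^{−1/2} in row 2. □
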